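# THE MINIMAX RATE FOR THE ASSOCIATION WITH BIVARIATE INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The association between two interval censored event times is often estimated under a Clayton copula with unspecified marginals. Root-$n$ theory is available for a fixed association parameter. We show that this rate cannot be attained uniformly. Suppose that the marginals have $p\ge2$ bounded derivatives and overlapping observed ranges, and that the monitoring times of the two events have a regular joint density, so that they are not shared. Then the minimax rate for Kendall's $\tau\in[0,1]$ with case 2 data is exactly $(n\log n)^{-2p/(4p+1)}$. The Clayton parameter can be estimated with vanishing relative error, uniformly over $[1,A_n]$, if and only if $A_n=o\{(n\log n)^{2p/(4p+1)}\}$. The lower bound comes from values of $\tau$ near 1, and it holds even if one marginal and the monitoring distribution are known. In contrast, the spline-based sieve estimator of Wu and Gao, with the knots allowed by their theory, has worst-case error at least of order $n^{-1/4}$.

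2010 Mathematics Subject Classification: 62N02, 62G20, 62H20.

Keywords and phrases: association parameter, bivariate interval censored data, Clayton copula, minimax lower bound, quadratic functional, spline-based sieve estimator.

## 1. Introduction

An event time is case 2 interval censored if only its position relative to two monitoring times is recorded. When two event times of one subject are censored in this way, the strength of their association is often the main question. A common model joins two unspecified marginals by a one-parameter copula.

Wang and Ding [13] estimated the copula parameter in two stages from current status data, and Sun et al. [9] did so for case 2 data. Both obtained root-$n$ asymptotic normality. Wu and Gao [14] used monotone splines in the first stage. For marginals with $p$ derivatives and $O(n^{1/(4p)})$ knots, they gave rates up to $n^{-1/4}$ for the marginals and consistency for the Clayton parameter $\alpha$. Their simulations suggested normal limits for the estimators of $\alpha$ and of Kendall's $\tau$. Later, Sun and Ding [10] proved root-$n$ normality and efficiency of a one-stage sieve estimator in a copula regression model that includes the Clayton family.

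These results concern a fixed distribution. Without censoring, the sample version of $\tau$ has error $O(n^{-1/2})$ uniformly over all distributions, and one might expect a good estimator to do the same under interval censoring.

In this paper, we show that no estimator does, and we find the best uniform rate,
$$r_n=(n\log n)^{-2p/(4p+1)}.$$
Under the conditions of Section 3, we obtain three results.

1. A small smooth change in one marginal can imitate a departure of order $r_n$ from perfect dependence. This gives a lower bound for every $p\ge1$.
2. For $p\ge2$, a two-stage estimator with a second-order correction attains $r_n$ uniformly over $0\le\tau\le1$.
3. Maximizing the likelihood with the splines of [14] has worst-case error at least of order $n^{-1/4}$.

We know of no earlier minimax rate over the whole Clayton family for such data.

Several of our tools have precedents. Hiding noise in a random nuisance function is the idea behind the lower bounds for variance estimation of Wang et al. [12] and Shen et al. [8]. There the root-$n$ rate fails only for smoothness below $1/4$, whereas here it fails for every $p$. The second moment method for mixtures goes back to Ingster [5], and corrections by U-statistics to Bickel and Ritov [1] and Robins et al. [7]. The logarithm is related to the one found by Birgé [2] for univariate data with arbitrarily close monitoring times; see also [4]. In our problem it appears although the two monitoring times of each event are separated.

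Section 2 describes the model and the estimator. Section 3 states the matching bounds. Section 4 gives the example for spline-based estimators, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Semiparametric Estimation

### 2.1. Model and likelihood

Let $T_1,T_2$ have survival functions $S_1,S_2$ and joint survival function $C_\alpha(S_1(t_1),S_2(t_2))$, where
$$C_\alpha(x,y)=(x^{-\alpha}+y^{-\alpha}-1)^{-1/\alpha},\qquad 0\le\alpha\le\infty .$$
Here $C_0(x,y)=xy$ and $C_\infty(x,y)=\min(x,y)$. Kendall's $\tau$ equals $\alpha/(\alpha+2)$, and we write $\kappa=1-\tau$.

The monitoring times $(U_1,V_1,U_2,V_2)$ are independent of $(T_1,T_2)$. We observe $n$ independent copies of these times and of the indicators $I(T_j>U_j)$ and $I(T_j>V_j)$, $j=1,2$. Each observation places $(S_1(T_1),S_2(T_2))$ in one of nine rectangles of the unit square. The log-likelihood $l_n(\alpha,S_1,S_2)$ is the sum of the logarithms of the $C_\alpha$-measures of the observed rectangles.

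Fix nondegenerate compact intervals $\mathcal T_0\subset\mathcal T\subset(0,\infty)$ and $J\subset(0,1)$, an integer $p\ge1$ and a constant $M$. Let $\mathcal S$ be the set of $S\in C^p(\mathcal T)$ such that
$$M^{-1}<S<1-M^{-1},\qquad S'<-M^{-1},\qquad \|S\|_{C^p}<M,\qquad J\subset\operatorname{int}S(\mathcal T_0).$$
This set is open in $C^p(\mathcal T)$, and we assume that it is not empty.

### 2.2. Estimation for the marginal distribution functions

We split the sample into two halves. Since only constants are affected, we let each half have size $n$. Put $Y_j=I(T_j>U_j)$.

Divide $\mathcal T_0$ into $\lceil(n/\log n)^{1/(2p+1)}\rceil$ equal bins $B$. Using the first half, choose $\hat S_j$ from a fixed countable dense subset of $\mathcal S$ so as to minimize, to within 1,
$$\max_B\Big|\sum_i\{Y_{j,i}-S(U_{j,i})\}I(U_{j,i}\in B)\Big|.$$
Fits of this type are due to Nemirovski [6].

Let $\hat q$ be the histogram estimator of the density of $(U_1,U_2)$ on $\mathcal T_0^2$, with $\lceil n^{1/4}\rceil^2$ equal cells, truncated below at $1/M$.

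### 2.3. Estimator of the association

In the second half, put $X_j=\hat S_j(U_j)$, $X=(X_1,X_2)$ and $R_j=Y_j-X_j$. Define
$$\hat w=I(X\in J^2)\,\frac{\hat S_1'(U_1)\hat S_2'(U_2)}{\hat q(U_1,U_2)},\qquad 
\varphi_\alpha=Y_1Y_2-C_\alpha(X)-\sum_{j=1}^2\partial_jC_\alpha(X)R_j .$$
The function $\varphi_\alpha$ is insensitive to first-order errors in the marginals. Its second-order bias is too large for our purpose, so we estimate that bias as well.

Let $J_0$ be the middle third of $J$, and let $k=\lceil r_n^{-1/p}\rceil$. Let $\Pi$ be the projection in $L_2(J_0)$ onto the piecewise polynomials of degree less than $p$ on $k$ equal bins. Its kernel $\Pi(x,\cdot)$ is taken to be zero for $x\notin J_0$. Let $\nu$ be the probability density
$$\nu(z)=\frac{4}{z\log k},\qquad k^{-1/4}|J_0|\le z\le|J_0|.$$
Weights inversely proportional to distance are also used in [2]. Define the random element of $L_2(J_0)$
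$$\xi_1=\hat w\,\big\{(R_1-R_2)\,\nu(X_2-X_1)\,\Pi(X_1,\cdot)+|J|^{-1}R_2\,\Pi[\nu(X_2-\cdot)]\big\}.\tag{1}$$
Define $\xi_2$ by interchanging the indices. Let $\xi^{(i)}$ be the value of $\xi=\xi_1-\xi_2$ for subject $i$. With $\alpha=2/\kappa-2$, put
$$\hat Q=\frac1{n(n-1)}\sum_{i\ne i'}\langle\xi^{(i)},\xi^{(i')}\rangle,\qquad
\Psi(\kappa)=\frac1n\sum_iI(X_{1,i}\in J_0)\,\hat w_i\,\varphi_{\alpha,i}+\frac{\hat Q}2 .$$

Let $\hat\kappa$ be the smallest point of the grid $\{r_n,2r_n,\dots\}\cap(0,1)$ at which $\Psi\ge0$, or 1 if there is none. Our estimators are $\hat\tau=1-\hat\kappa$ and $\hat\alpha=2/\hat\kappa-2$.

## 3. Asymptotic Properties

We use the following conditions.

**(A1)** The restrictions of $S_1$ and $S_2$ to $\mathcal T$ belong to $\mathcal S$.

**(A2)** The monitoring times lie in $\mathcal T$, and $V_j-U_j\ge\eta$ for a fixed $\eta>0$. Each of the four pairs in $\{U_1,V_1\}\times\{U_2,V_2\}$ has a density bounded by $M$.

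**(A3)** On $\mathcal T_0^2$, the density $q$ of $(U_1,U_2)$ is at least $1/M$ and is Lipschitz with constant $M$.

Condition (A1) is a uniform version of the smoothness conditions of [14], with the added requirement that the two marginals have overlapping ranges. The separation in (A2) is also assumed in [14]. The conditions on joint densities are additional, and they exclude visits shared by the two events.

For example, (A1)–(A3) hold when the marginals are a common exponential distribution, $U_1,U_2$ have a common uniform distribution, and the gaps $V_j-U_j$ are uniform, all four variables being independent and bounded away from zero.

**Theorem 1.** *Let $p\ge1$. Fix $S_1,S_2\in\mathcal S$, a monitoring distribution satisfying (A2), and $\varepsilon>0$. Let $\alpha_n<\infty$ and $2\alpha_n\le\alpha_n'\le\infty$. Consider testing*
$$H_0:(\alpha_n,S_1,S_2)\qquad\text{against}\qquad H_1:(\alpha_n',\tilde S_1,S_2)\ \text{ with }\tilde S_1\in\mathcal S,\ \|\tilde S_1-S_1\|_{C^p}\le\varepsilon .$$
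*Let $\beta_n$ be the infimum, over all tests, of the type I error plus the maximal type II error. If $\liminf\alpha_nr_n>0$, then $\liminf\beta_n>0$. If $\alpha_nr_n\to\infty$, then $\beta_n\to1$.*

Thus a parameter of larger order than $1/r_n$ cannot be distinguished from $\alpha=\infty$. This happens near every pair of marginals in $\mathcal S$.

**Theorem 2.** *Let $p\ge2$. There is a constant $K$ such that, for all $\tau\in[0,1]$ and all marginals and monitoring distributions satisfying (A1)–(A3),*
$$E(\hat\tau-\tau)^2\le Kr_n^2 .$$

**Corollary 1.** *Let $p\ge2$, and let the monitoring distribution, known or unknown, satisfy (A2) and (A3).*

*(i) With the infimum taken over all estimators,*
$$\inf_{\tilde\tau}\ \sup_{\tau\in[0,1],\ S_1,S_2\in\mathcal S}E(\tilde\tau-\tau)^2\asymp(n\log n)^{-4p/(4p+1)} .$$

*(ii) Let $A_n\ge1$. There is an estimator with $\tilde\alpha/\alpha\to1$ in probability, uniformly over $1\le\alpha\le A_n$ and $S_1,S_2\in\mathcal S$, if and only if $A_nr_n\to0$.*

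**Remark 1.** The slow rate is caused by the unknown marginals. If they are known, take $\hat S_j=S_j$, omit $\hat Q$ and use the grid spacing $(\log n/n)^{1/2}$. The proof of Theorem 2 then gives the uniform rate $(\log n/n)^{1/2}$.

## 4. An Example for Spline-Based Estimators

Fix an order $l$ and a constant $b>0$. Let $\mathcal G_n$ consist of the continuous piecewise polynomials on $\mathcal T$ of order $l$, with at most $p_n$ pieces and arbitrary knots, that have values in $[b,1-b]$ and slope at most $-b$.

For some $b$ and $p_n\asymp n^{1/(4p)}$, this class contains the survival functions of the sieve $\Omega'_{n,1}$ for which the theory of [14] is stated. Indeed, under their knot condition, the slopes of those splines are bounded away from zero on an interval whose interior contains all monitoring times.

**Theorem 3.** *Let $p\ge1$, and suppose that (A2) and (A3) hold. Let $p_n\to\infty$ with $p_n=o(n^{1/(2p+1)})$. There are a constant $K$ and true marginals $S_{1,n},S_2\in\mathcal S$ with the following property. With probability tending to one, uniformly in the true association parameter, for all $G_1,G_2\in\mathcal G_n$ every maximizer of $\alpha\mapsto l_n(\alpha,G_1,G_2)$ is at most $Kp_n^p$.*

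The theorem applies however the splines are chosen, so it covers both two-stage and joint maximization. Taking the true $\tau$ close to 1 shows that the worst-case error for $\tau$ is at least of order $p_n^{-p}$. For the estimator of [14], this is $n^{-1/4}$, whatever the smoothness. When $p=2$, every sieve covered by Theorem 3 is slower than $n^{-2/5}$, whereas the minimax rate is $(n\log n)^{-4/9}$.

## 5. Discussion

Under (A1)–(A3) with $p\ge2$, the uniform accuracy for $\tau$ can be improved from the $n^{-1/4}$ barrier of the spline-based estimator to $r_n$, and no further. This does not conflict with root-$n$ normality at a fixed $\alpha$, because the least favorable distributions have $1-\tau$ of order $r_n$.

For $p=1$ we prove the lower bound $(n\log n)^{-2/5}$, but not a matching upper bound. Our estimator uses knowledge of $\mathcal S$ and is designed to establish the rate; we have not studied it numerically. Shared monitoring times and other copula families remain to be treated.

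## References

[1] P. J. Bickel and Y. Ritov, Estimating integrated squared density derivatives: Sharp best order of convergence estimates, *Sankhyā Ser. A* 50 (1988), 381-393.

[2] L. Birgé, Interval censoring: A nonasymptotic point of view, *Math. Methods Statist.* 8 (1999), 285-298.

[3] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products*, 7th ed., Academic Press, 2007.

[4] P. Groeneboom and T. Ketelaars, Estimators for the interval censoring problem, *Electron. J. Stat.* 5 (2011), 1797-1845.

[5] Yu. I. Ingster, Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics, *Theory Probab. Appl.* 31 (1987), 333-337.

[6] A. Nemirovski, Topics in non-parametric statistics, *Lecture Notes in Math.* 1738, Springer, 2000.

[7] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections* 2 (2008), 335-421.

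[8] Y. Shen, C. Gao, D. Witten and F. Han, Optimal estimation of variance in nonparametric regression with random design, *Ann. Statist.* 48 (2020), 3589-3618.

[9] L. Sun, L. Wang and J. Sun, Estimation of the association for bivariate interval censored failure time data, *Scand. J. Statist.* 33 (2006), 637-649.

[10] T. Sun and Y. Ding, Copula-based semiparametric regression method for bivariate data under general interval censoring, *Biostatistics* 22 (2021), 315-330.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[12] L. Wang, L. D. Brown, T. T. Cai and M. Levine, Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.* 36 (2008), 646-664.

[13] W. Wang and A. A. Ding, On assessing the association for bivariate current status data, *Biometrika* 87 (2000), 879-893.

[14] Y. Wu and X. Gao, Sieve estimation with bivariate interval censored data, *Journal of Statistics: Advances in Theory and Applications*, 2011.

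## Appendix

Throughout, $n$ is large and $K$ is a positive constant that may change between appearances. We write $f\lesssim g$ for $f\le Kg$, and $f\asymp g$ if this holds in both directions. Other auxiliary symbols are local to each proof. Put
$$\Gamma_\alpha(x,y)=\min(x,y)-C_\alpha(x,y),\qquad \mathcal E_\alpha(x,y)=e^{-\alpha|\log(x/y)|},\qquad c_\alpha=\partial_{12}C_\alpha .$$

**Lemma 1.** *Uniformly over $0<\alpha<\infty$ and over a compact subset of $(0,1)^2$:*

*(a) $\Gamma_\alpha\asymp\kappa\mathcal E_\alpha$ and $\partial\Gamma_\alpha/\partial\kappa\gtrsim\mathcal E_\alpha$.*

*(b) $c_\alpha\asymp\mathcal E_\alpha/\kappa$ and $\partial_{jj}C_\alpha=-c_\alpha\{1+O(|x-y|+\kappa)\}$.*

*(c) $C_\alpha^{1+\alpha}=O(\kappa)$ and $\partial_1C_\alpha+\partial_2C_\alpha=1+O(\kappa)$. If $x\le y$, then $\partial_2C_\alpha\le\mathcal E_\alpha$.*

**Proof.** By symmetry let $x\le y$. Put $A=x^{-\alpha}$, $B=y^{-\alpha}$ and $D=A+B-1$. Then $A\le D\le2A$ and $\mathcal E_\alpha=B/A$. Also $y^\alpha=O(\kappa)$ and $(1-y^\alpha)/\alpha\asymp\kappa$.

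The first claim of (a) follows from $C_\alpha=x\{1+\mathcal E_\alpha(1-y^\alpha)\}^{-1/\alpha}$. The second follows from $d\alpha/d\kappa=-2/\kappa^2$ and
$$\alpha^2D\,\partial_\alpha\log C_\alpha=D\log D-A\log A-B\log B=\int_0^{A-1}\!\!\int_0^{B-1}\frac{ds\,dt}{1+s+t}\ge\frac{(A-1)(B-1)}D .$$
Direct differentiation gives
$$\partial_1C_\alpha=\frac{C_\alpha A}{xD},\quad \partial_2C_\alpha=\frac{C_\alpha B}{yD},\quad c_\alpha=\frac{(1+\alpha)C_\alpha AB}{xyD^2},\quad \partial_{11}C_\alpha=-c_\alpha\frac yx(1-y^\alpha),$$
and a symmetric formula for $\partial_{22}C_\alpha$. This proves (b).

For (c), use these formulas together with $C_\alpha^\alpha=1/D=O(\kappa)$, $C_\alpha/x=1+O(\kappa)$, $C_\alpha/y=1+O(y-x+\kappa)$ and $(y-x)\mathcal E_\alpha=O(\kappa)$. ∎

### Proof of Theorem 1

Write $\alpha=\alpha_n$, $\alpha'=\alpha_n'$, $\sigma=1/\alpha$ and $c=\alpha/\alpha'\in[0,1/2]$. For a large constant $A\ge1$, put
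$$L=\log\alpha,\qquad h=A\sigma^{1/p},\qquad H=hL,\qquad m=\tfrac12\log(1/h),\qquad \lambda=n\sigma^2h^{1/2}L .$$
Since $\lambda\asymp n\alpha^{-(4p+1)/(2p)}\log\alpha$, it is bounded under the first hypothesis of the theorem and tends to zero under the second.

*Step 1. A logistic identity.* Let $\ell_c(u)=E(cW-u)_+$, where $W$ is standard logistic. Thus $\ell_c(u)=c\log(1+e^{-u/c})$ for $c>0$, and $\ell_0(u)=(-u)_+$.

Let $Z$ be independent of $W$, with density $f_c(z)\propto1/(\cosh z+\cos\pi c)$. Its characteristic function is $\sinh(c\pi s)/(c\sinh\pi s)$ [3, 3.983.1], read as a limit when $c=0$. That of $W$ is $\pi s/\sinh\pi s$. Hence $Z+cW$ has the law of $W$, and
$$E\,\ell_c(u\pm Z)=\ell_1(u).\tag{2}$$
By Jensen's inequality, $\ell_c\le\ell_1$. Uniformly in $c$, we have $f_c(z)\asymp e^{-|z|}$, and each derivative of $\log f_c$ is bounded. Finally, $\ell_1(u)e^{u/2}\lesssim e^{-|u|/3}$, so
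$$\int\ell_1(|u|-|z|)\,\ell_1(|u|-|z'|)\,e^{|u|}du\lesssim\exp\Big\{\frac{|z|+|z'|}2-\frac{\big||z|-|z'|\big|}4\Big\}.\tag{3}$$

*Step 2. A random marginal.* We need a process whose values have nearly the law of $Z$ and whose derivatives are bounded, although $Z$ is unbounded. We obtain it by making large excursions oscillate slowly.

Let $\Phi$ be the standard normal distribution function, and let $Q$ be the odd increasing map that sends $N(0,1)$ to the law of $Z$. Since $Q'=\Phi'/f_c(Q)$, Mills' ratio gives $Q'(x)\lesssim1+|x|$. Repeatedly differentiating $Q''=-Q'\{x+(\log f_c)'(Q)Q'\}$ gives $|Q^{(i)}(x)|\lesssim(1+|x|)^i$ for $i\ge1$.

Let $\chi$ be smooth and odd, with $\chi(z)=z$ for $|z|\le m$ and $|\chi(z)|\le\min(|z|,m+1)$, and with derivatives bounded uniformly in $m$. Let $\gamma$ be smooth and supported on $[-1,1]$, with $\sum_j\gamma(x-j)^2=1$.

For $j\in\mathbb Z$, take independent variables: $R_j\ge0$ with $R_j^2\sim\chi^2_2$, $\vartheta_j$ uniform on $[0,2\pi]$, and $\upsilon_j$ uniform on $[0,1]$. Put $B_j=1+R_{j-1}^2+R_j^2+R_{j+1}^2$ and $\omega_j=\upsilon_j/(hB_j)$. Define
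$$G(w)=\sum_j\gamma(w/H-j)\,R_j\cos(\vartheta_j+\omega_jw),\qquad \zeta(w)=\chi(Q(G(w))).$$
Call the intervals $[jH,(j+1)H]$ blocks. The process has four properties.

**(P1)** Each $\zeta(w)$ has the law of $\chi(Z)$.

For fixed $w$, the phases $\vartheta_j+\omega_jw$ are independent and uniform modulo $2\pi$, and they are independent of $(R_j)$. Hence $G(w)\sim N(0,1)$.

**(P2)** The restrictions of $\zeta$ to blocks whose indices are congruent modulo 4 are independent.

Indeed, block $j$ involves only the indices $j-1,\dots,j+2$.

**(P3)** If $v,w$ are in one block, then $|E\zeta(v)\zeta(w)|\lesssim\min(1,h/|v-w|)$.

Condition on all the $R_i$. In block $j$, $\zeta(w)$ is a function of the two phases with indices $j$ and $j+1$. This function is $O(r^2)$, where $r=1+R_j+R_{j+1}$. It changes sign when both phases are shifted by $\pi$, so its constant Fourier coefficient vanishes.

Expand $\zeta(v)$ and $\zeta(w)$ in Fourier series and integrate over $\vartheta_j,\vartheta_{j+1}$. The term with frequency $(k_1,k_2)\ne0$ carries the factor $\exp\{\mathrm i(k_1\omega_j+k_2\omega_{j+1})(w-v)\}$. Its conditional mean has modulus at most $2h(B_j+B_{j+1})/|w-v|$. Parseval's identity and the Cauchy–Schwarz inequality bound the conditional covariance by $Kr^4h(B_j+B_{j+1})/|w-v|$. Taking expectations proves (P3).

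**(P4)** On any fixed compact interval, with probability tending to one, $|\zeta^{(i)}|\le K_0h^{-i}$ for $1\le i\le p$, where $K_0$ does not depend on $A$.

With probability $1-O(H^{-1}\alpha^{-2})$, all relevant $R_j^2$ are at most $4L$. Then, in block $j$, each of $\omega_j$, $\omega_{j+1}$ and $1/H$ is $O(1/(hr^2))$. Hence $|G|\le r$ and $|G^{(i)}|\lesssim r(hr^2)^{-i}$. The chain rule gives $|\zeta^{(i)}|\lesssim\sum_{s=1}^ir^{2s}(hr^2)^{-i}\lesssim h^{-i}$.

Now put $\Lambda_j=-\log S_j$ and
$$\tilde S_1=S_1\,(1+\sigma\,\zeta\circ\Lambda_1).$$
On the event in (P4), $\|\tilde S_1-S_1\|_{C^p}\le K'A^{-p}+o(1)$, with $K'$ free of $A$. We fix $A$ so large that $\tilde S_1$ then belongs to $H_1$.

*Step 3. A more informative observation.* Replace $U_j,V_j$ by their images under $\Lambda_j$. The new times lie in a compact subset of $(0,\infty)$ and have bounded pair densities. For some $\delta>0$, all of them exceed $8\delta$, and $V_j-U_j>8\delta$.

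Let $E_1,E_2$ be standard exponential variables with the Clayton survival copula of the hypothesis under consideration. The data compare $E_2$ with $U_2$ and $V_2$. For $w\in\{U_1,V_1\}$, they compare $E_1$ with the threshold $x(w)$, where $x(w)=w$ under $H_0$ and $x(w)=w-\log(1+\sigma\zeta(w))$ under $H_1$.

With parameter $\alpha$, the density of $(E_1,E_2)$ is at most $(1+\alpha)e^{-\max(x,y)-\alpha|x-y|}$. So under either hypothesis,
$$P(|E_1-E_2|>\delta/2)\lesssim e^{-\alpha/K}.$$

Give each $w\in\{U_1,V_1\}$ a window and a cut point $t$, as follows.

- If $U_2$ or $V_2$ is within $\delta$ of $w$, call it $t$ and use the window $(w-2\delta,w+2\delta]$.
- Otherwise, draw $t$ uniformly within $\delta/2$ of $w$ and use the window $(w-\delta,w+\delta]$.

The two windows are disjoint, and the pairs $(w,t)$ have a bounded Lebesgue intensity.

Record the monitoring times and cut points. If $E_2$ is outside both windows, record $E_2$. If it is in the window of $w$, record this fact, $I(E_2>t)$ and $I(E_1>x(w))$. When $|E_1-E_2|\le\delta/2$, the original observation is a fixed function of this record, because an unrecorded $I(E_1>x(w))$ equals $I(E_2>w)$.

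Put $u=\alpha(w-t)$, $z=\zeta(w)$ and $z^*=\alpha\log(1+\sigma z)$. Under $H_1$, within the window of $w$, the cells $\{E_1>x(w),E_2\le t\}$ and $\{E_1\le x(w),E_2>t\}$ have probabilities
$$a_z=e^{-w}(1+\sigma z)\{1-e^{-\sigma\ell_c(u-z^*)}\},\qquad b_z=e^{-t}\{1-e^{-\sigma\ell_c(z^*-u)}\},\tag{4}$$
up to errors $O(e^{-\alpha/K})$. These errors come from dropping the restriction to the window and the term $-1$ in the copula. Under $H_0$, the same holds with $c=1$ and $z=0$; call those values $a_\circ$ and $b_\circ$.

Define laws $P_\zeta$ and $P_\circ$ of the record by using these formulas exactly and keeping the law of $E_2$ unchanged. The other two cells in each window then have probabilities bounded away from zero. Since $ne^{-\alpha/K}\to0$ and the event in (P4) has probability tending to one,
$$\beta_n\ge1-\mathrm{TV}(P_\circ^n,\,EP_\zeta^n)-o(1).\tag{5}$$

*Step 4. The chi-square kernel.* Let $\zeta'$ be an independent copy of $\zeta$, and put
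$$\mathcal K=\int\frac{(dP_\zeta-dP_\circ)(dP_{\zeta'}-dP_\circ)}{dP_\circ}.$$
The chi-square divergence $\mathcal D$ of $EP_\zeta^n$ from $P_\circ^n$ satisfies $1+\mathcal D=E(1+\mathcal K)^n\le Ee^{n\mathcal K}$.

Let $\rho_z(u)=\alpha(a_z-a_\circ)$ for $u\ge0$, and $\rho_z(u)=\alpha(b_z-b_\circ)$ for $u<0$. From (4),
$$(a_z-a_\circ)-(b_z-b_\circ)=\sigma e^{-w}z,\qquad a_\circ\asymp\sigma\ell_1(u),\qquad b_\circ\asymp\sigma\ell_1(-u).$$
Since $|dt|=\sigma|du|$, it follows that $\mathcal K=\sigma^2\int k_w(\zeta(w),\zeta'(w))\,dw$ over a fixed compact interval, where
$$k_w(z,z')=\int\big\{\rho_z\rho_{z'}\,\mu_1+(\rho_z-sz)(\rho_{z'}-sz')\,\mu_2\big\}\,du,\qquad s=e^{-w}\operatorname{sgn}u .$$
The weights depend only on $(w,u)$ and vanish for $|u|>\delta\alpha$. They satisfy $0\le\mu_1\lesssim e^{|u|}$ and $0\le\mu_2\lesssim1/(1+|u|)$.

For $|z|\le m+1$ we have $z^*-z=O(\sigma m^2)$. Also $|\ell_c'|\lesssim\ell_1$. Expanding (4) therefore gives
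$$\rho_z(u)=e^{-\max(w,t)}\{\ell_c(|u|-z\operatorname{sgn}u)-\ell_1(|u|)\}+O\{\sigma m^2\ell_1(|u|-|z|)\}.\tag{6}$$
In particular, $|\rho_z(u)|\lesssim\ell_1(|u|-|z|)$.

We first bound the mean. By (P1), (2) and (6),
$$|E\rho_{\zeta(w)}(u)|\lesssim E\big[\{\sigma m^2+I(|Z|>m)\}\,\ell_1(|u|-|Z|)\big].$$
By Minkowski's inequality and (3), the norm of the right side in $L_2(e^{|u|}du)$ is $O(\sigma m^2+e^{-m/2})=O(h^{1/4})$. Since $E\zeta(w)=0$, we get $0\le Ek_w\lesssim h^{1/2}$. Hence
$$nE\mathcal K\lesssim\lambda.\tag{7}$$

Next, write $k_w(z,z')=\Omega(w)zz'+k_w^0(z,z')$, where $\Omega(w)=\int s^2\mu_2\,du\lesssim L$. By (3) and $\int|\rho_z|\,du\lesssim1+z^2$,
$$|k_w^0(z,z')|\lesssim\exp\Big\{\frac{|z|+|z'|}2-\frac{\big||z|-|z'|\big|}4\Big\}+(1+z^2)(1+z'^2).$$
We have $|\zeta|\le m+1$ and $P(|\zeta(w)|\ge i)\lesssim e^{-i}$. Consequently
$$|k_w|\lesssim e^m=h^{-1/2},\qquad E(k_w^0)^2\lesssim\sum_{0\le i,j\le m+1}e^{-|i-j|/2}\lesssim L.\tag{8}$$

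*Step 5. Conclusion.* Split $n\mathcal K=\sum_jN_j$ according to the $O(1/H)$ blocks. By (8), $|N_j|\lesssim n\sigma^2Hh^{-1/2}=\lambda$.

By (P3), the integral of $\Omega\zeta\zeta'$ over a block has second moment $O(L^2Hh)$. By (8), the integral of $k_w^0$ over a block has second moment $O(H^2L)$. As $H=hL$,
$$\sum_j\operatorname{Var}N_j\lesssim n^2\sigma^4hL^2=\lambda^2 .$$
Apply Hölder's inequality to the four residue classes in (P2), and use $e^x\le1+x+x^2e^{|x|}/2$ for each centered term. Together with (7), this gives
$$1+\mathcal D\le\exp(K\lambda+K\lambda^2e^{K\lambda}).$$
The standard inequalities $1-\mathrm{TV}\ge1/\{2(1+\mathcal D)\}$ and $\mathrm{TV}\le\mathcal D^{1/2}$ [11, Section 2.4], inserted in (5), prove both assertions. ∎

### Proof of Theorem 2

Denote the true values by $\alpha_0$ and $\kappa_0$. Put
$$h_0=(\log n/n)^{1/(2p+1)},\qquad a=h_0^p,\qquad a_1=h_0^{p-1},\qquad \epsilon=n^{-1/6}.$$
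For $p\ge2$, comparison of exponents gives
$$a\le a_1\lesssim\epsilon,\qquad aa_1+\sqrt{\log n/n}\lesssim r_n,\qquad a^2\epsilon+a\sqrt{\log n/n}\lesssim r_n^2,\tag{9}$$
$$k^{-2p}\asymp\frac{\sqrt k}{n\log n}\asymp r_n^2,\qquad ak^{1/4}\lesssim1,\qquad k^{3/4}\lesssim\sqrt n.\tag{10}$$

*Step 1. The first half of the sample.* By Bernstein's inequality, the following hold with probability $1-O(1/n)$. We have $q/\hat q=1+O(\epsilon)$ on $\mathcal T_0^2$. Each bin contains at least $nh_0/K$ of the $U_{j,i}$. The criterion of Subsection 2.2 is $O(nh_0a)$ at $S_j$, and hence also at $\hat S_j$.

On this event, every bin contains a point at which $|\hat S_j-S_j|\lesssim a$. Interpolate $\hat S_j-S_j$ at $p$ such points in nearby alternate bins. Since its $p$th derivative is bounded, we obtain $|\hat S_j-S_j|\lesssim a$ and $|\hat S_j'-S_j'|\lesssim a_1$ on $\mathcal T_0$.

From now on we condition on a first half with these properties. On $J$, define $\psi_j=S_j\circ\hat S_j^{-1}$, $e_j(x)=\psi_j(x)-x$ and $e=e_1-e_2$. Then
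$$|e_j|\lesssim a,\qquad |e_j'|\lesssim a_1,\qquad |e_j^{(p)}|\lesssim1,\qquad E(R_j\mid X)=e_j(X_j).$$
The density of $X$ multiplied by $\hat w$ is a function $\tilde w=1+O(\epsilon)$ on $J^2$.

Write $\psi=(\psi_1(x),\psi_2(y))$. Given $X=(x,y)$, the probability of $(Y_1,Y_2)=(1,0)$ is
$$\{\psi_1(x)-\psi_2(y)\}_++\Gamma_{\alpha_0}(\psi),\tag{11}$$
and there is a symmetric formula for $(0,1)$. In particular, $P(Y_1\ne Y_2\mid X)\lesssim|x-y|+a+\kappa_0$.

*Step 2. The mean of the estimating function.* Let
$$\theta(\kappa)=\int_{J_0}\int_J\tilde w\,\Gamma_\alpha(\psi)\,dy\,dx .$$
By Lemma 1(a), $\theta'(\kappa)\gtrsim\kappa$. Therefore
$$\frac{\theta(\kappa)-\theta(\kappa_0)}{\kappa-\kappa_0}\gtrsim\kappa+\kappa_0.\tag{12}$$

Put $\mathbf e=(e_1(x),e_2(y))^\top$ and $(x_s,y_s)=(x,y)+s\mathbf e^\top$. Taylor's formula gives
$$E\{\varphi_\alpha\mid X=(x,y)\}=\Gamma_\alpha(\psi)-\Gamma_{\alpha_0}(\psi)+\int_0^1(1-s)\,\mathbf e^\top\nabla^2C_\alpha(x_s,y_s)\,\mathbf e\,ds .$$
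By Lemma 1(b) and $|e_2(y)-e_2(x)|\lesssim a_1|x-y|$, the quadratic form equals
$$-c_\alpha(x_s,y_s)\big\{e(x)^2+O(aa_1|x_s-y_s|+a^2a_1+a^2\kappa)\big\}.$$

Fix $x\in J_0$. As $y$ runs through $J$, the variable $y_s$ covers a neighborhood of $x_s$ of fixed size, with Jacobian $1+O(a_1)$. Over this range, Lemma 1(c) gives $\int c_\alpha\,dy_s=1+O(\kappa)$, and Lemma 1(b) gives $\int c_\alpha|x_s-y_s|\,dy_s=O(\kappa)$. Hence, with $\|\cdot\|$ the norm of $L_2(J_0)$,
$$E\{I(X_1\in J_0)\hat w\varphi_\alpha\}=\theta(\kappa)-\theta(\kappa_0)-\tfrac12\|e\|^2+O(a^2\epsilon+aa_1\kappa).\tag{13}$$

*Step 3. Its fluctuation.* The formulas in the proof of Lemma 1 give
$$\varphi_\alpha=Y_1Y_2-Y_1\partial_1C_\alpha-Y_2\partial_2C_\alpha+C_\alpha^{1+\alpha}.$$
By Lemma 1(c), on $J^2$,
$$|\varphi_\alpha|\lesssim\kappa+\mathcal E_\alpha(X)I(Y_1\ne Y_2)+I\{(Y_1-Y_2)(X_1-X_2)<0\}.$$
By (11), the square of the middle term has integral $O\{\kappa(\kappa+a+\kappa_0)\}$, and the last term has integral $O(a^2+\kappa_0^2)$. Thus $E(\hat w\varphi_\alpha)^2\lesssim(\kappa+\kappa_0+a)^2$.

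The summands are bounded, and the grid has fewer than $n$ points. By Bernstein's inequality, with probability $1-O(1/n)$, at all grid points the average in $\Psi$ differs from (13) by at most
$$K\{(\kappa+\kappa_0+a)\sqrt{\log n/n}+\log n/n\}.\tag{14}$$

*Step 4. The correction term.* If $\tilde w$ were equal to 1, the two terms of (1) would have means
$$\Pi\Big[e_1-\int e_2(y)\nu(y-\cdot)\,dy\Big]\qquad\text{and}\qquad\Pi\Big[\int e_2(y)\nu(y-\cdot)\,dy\Big].$$
The same holds for $\xi_2$ with the indices interchanged. So $E\xi=\Pi\{e+O(a\epsilon)\}$. Since $\|e-\Pi e\|\lesssim k^{-p}$,
$$E\hat Q=\|E\xi\|^2=\|e\|^2+O(k^{-2p}+a^2\epsilon)=\|e\|^2+O(r_n^2).$$

By (11), $E\{(R_1-R_2)^2\mid X\}\lesssim|X_1-X_2|+a+\kappa_0$. Hence the second moment operator of the first term of (1) is at most $Kv\Pi$, where
$$v=\int\nu(z)^2(z+a+\kappa_0)\,dz\lesssim\frac1{\log n}+(a+\kappa_0)k^{1/4}.$$
The second moment operator of the second term has norm $O(1)$, by Young's inequality, and trace $O(\int\nu^2)=O(k^{1/4})$.

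It follows that $\Sigma=E(\xi\otimes\xi)$ has operator norm $O(1+v)$ and Hilbert–Schmidt norm $O(v\sqrt k+k^{1/4})$. The variance formula for a U-statistic gives
$$\operatorname{Var}\hat Q\le\frac4n\langle\Sigma E\xi,E\xi\rangle+\frac{2\|\Sigma\|_{HS}^2}{n(n-1)}\lesssim\frac{a^2(1+v)}n+\frac{v^2k+k^{1/2}}{n^2}.$$
By (9) and (10), this is $O\{r_n^2(r_n+\kappa_0)^2\}$. Therefore
$$\big|\hat Q-\|e\|^2\big|=Z\,r_n(r_n+\kappa_0),\qquad EZ^2\lesssim1.\tag{15}$$

*Step 5. Conclusion.* Grid points satisfy $\kappa\ge r_n$. Combining (9) and (13)–(15), outside an event of probability $O(1/n)$ we have
$$|\Psi(\kappa)-\theta(\kappa)+\theta(\kappa_0)|\lesssim(1+Z)\,r_n(\kappa+\kappa_0)$$
at every grid point. By (12), $\Psi(\kappa)$ has the sign of $\kappa-\kappa_0$ whenever $|\kappa-\kappa_0|>K(1+Z)r_n$. Hence $|\hat\kappa-\kappa_0|\lesssim(1+Z)r_n$. The exceptional events contribute $O(1/n)=O(r_n^2)$ to the mean squared error. ∎

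### Proof of Corollary 1

For (i), the upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $\alpha_n=1/r_n$ and $\alpha_n'=2/r_n$. The corresponding values of $\tau$ differ by an amount of order $r_n$.

For (ii), suppose $A_nr_n\to0$. Theorem 2 gives $\hat\kappa/\kappa\to1$ uniformly. Since $\kappa\le2/3$, also $\hat\alpha/\alpha\to1$ uniformly.

Otherwise, $A_nr_n$ is bounded away from zero along a subsequence. A uniformly consistent estimator would then give a consistent test of $\alpha=A_n/2$ against $\alpha=A_n$ along that subsequence, contrary to Theorem 1. ∎

### Proof of Theorem 3

Fix $S\in\mathcal S$. For a large constant $K_1$ and a small constant $\varepsilon$, put
$$N=K_1p_n,\qquad a=\varepsilon N^{-p},\qquad S_{1,n}(t)=S(t)+a\sin Nt,\qquad S_2=S .$$
Then $S_{1,n}\in\mathcal S$ and $na^2/N\to\infty$. Let $\beta=1/a$. We show that, for a large constant $A$ and with probability tending to one,
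$$l_n(\alpha,G_1,G_2)<l_n(\beta,G_1,G_2)\qquad\text{for all }\alpha\ge A\beta\text{ and all }G_1,G_2\in\mathcal G_n .$$

*Step 1. One observation.* Under $G_1,G_2$, an observed rectangle $[x_0,x_1]\times[y_0,y_1]$ has sides of length at least $b_1=b\min(1,\eta)$. Its $C_\gamma$-measure is
$$P_\gamma=P_\infty+\Gamma_\gamma(x_1,y_0)+\Gamma_\gamma(x_0,y_1)-\Gamma_\gamma(x_0,y_0)-\Gamma_\gamma(x_1,y_1).$$
The function $\Gamma_\gamma$ vanishes on the boundary of the unit square. By Lemma 1(a), $\Gamma_\alpha\le K\Gamma_\beta/A$ at the other corners.

If $P_\infty\ge bb_1/4$, then $\log(P_\alpha/P_\beta)\lesssim\sum_{\rm corners}\Gamma_\beta$.

Otherwise, by symmetry, we may assume $x_1-y_0<bb_1/4$. Then $(x_1,y_0)\in[b,1-b]^2$. At every other interior corner, $|\log(x/y)|$ exceeds $|\log(x_1/y_0)|$ by at least $b_1/2$. Lemma 1(a) now gives, uniformly in $\gamma\ge\beta$,
$$P_\gamma=P_\infty+\{1+o(1)\}\Gamma_\gamma(x_1,y_0).$$
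So $P_\alpha\le P_\beta$ for large $A$. If moreover $P_\infty=0$, then $P_\alpha/P_\beta\le K/A$.

Let $D_n$ be the number of observations with $P_\infty=0$. Since $\Gamma_\beta(x,y)\lesssim ae^{-|x-y|/a}$ at interior corners,
$$l_n(\alpha,G_1,G_2)-l_n(\beta,G_1,G_2)\le Ka\sum_{i}\sum_{(w,t)}e^{-|G_1(w_i)-G_2(t_i)|/a}-D_n\log(A/K),\tag{16}$$
where $(w,t)$ runs over the four pairs in (A2).

*Step 2. The first term of (16).* Cover $\mathcal T^2$ by a grid of squares of side $a$. With probability tending to one, each square contains $O(na^2)$ of the points $(w_i,t_i)$.

Consider a column of the grid over which $G_1$ decreases by $\Delta$. Since $G_2'\le-b$, the set $\{|G_1(w)-G_2(t)|\le ja\}$ meets $O(\Delta/a+j)$ squares in that column, for each integer $j\ge1$. It therefore meets $O(j/a)$ squares in total. Summing over $j$ with weights $e^{-(j-1)}$ shows that the first term of (16) is $O(na^2)$, uniformly in $G_1,G_2$.

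*Step 3. The count $D_n$.* For each period $[2\pi j/N,2\pi(j+1)/N]$ contained in $\mathcal T_0$, consider the two events that $U_1,U_2$ lie in this period and
$$U_2\le U_1,\ T_1>U_1,\ T_2\le U_2\qquad\text{or, respectively,}\qquad U_1\le U_2,\ T_1\le U_1,\ T_2>U_2 .$$
If $\sin NU_1\ge1/2$ and $0\le U_1-U_2\le a/(4M)$, the first event has conditional probability at least $S_{1,n}(U_1)-S_2(U_2)\ge a/4$. This holds for every true copula. The second event is treated in the same way where $\sin NU_1\le-1/2$. By (A3), both events have probability at least $a^2/(KN)$.

Since $na^2/N\to\infty$, Chebyshev's and Markov's inequalities show that, with probability tending to one, each of the two events occurs at least $na^2/(2KN)$ times in at least half of the periods.

The piecewise polynomial $G_1-G_2$ takes both signs in at most $2lp_n$ periods. For large $K_1$, these are fewer than a quarter of all periods. In a period where $G_1\le G_2$, every observation in the first event has $P_\infty=0$. In a period where $G_1\ge G_2$, the same is true of the second event. Hence $D_n\gtrsim na^2$, uniformly in $G_1,G_2$.

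For a sufficiently large constant $A$, the right side of (16) is therefore negative. Since $A\beta\asymp p_n^p$, the theorem follows. ∎
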